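\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\p}{\partial}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}

\title[Mean field games observed at one point]{Inverse Problems for Mean Field Games with the Total Cost Measured at One Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

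\begin{abstract}
A mean field game describes the equilibrium of a large population of interchangeable agents, each of whom pays a running cost and a terminal cost. Liu, Mou and Zhang recovered both costs from the total cost at all points of the torus. Their costs are independent of time, analytic in the density and zero at zero density, and their initial populations have arbitrarily small mass. We prove that, in dimension at least two, the total cost at a single point determines smooth monotone costs. Only probability densities are used. Neither analyticity in the state or the density nor a known equilibrium is required, and the running cost may depend analytically on time. The running cost is determined up to a function of time, and the terminal cost is determined on the set of reachable densities up to the corresponding constant. Nothing more can be determined. In the original analytic class, without monotonicity, we show that inputs and observations on two arbitrary open sets suffice, and that in dimension at least two the running cost may depend freely on time.
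\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs) go back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}. They model Nash equilibria of populations so large that an agent reacts only to the distribution of the others. We refer to \cite{CDLL} for the general theory.

We consider the following model on the torus $\T^n=\R^n/\Z^n$. An agent who expects the population to have density $m(x,t)$ steers the process $dX_t=\alpha_t\,dt+\sqrt2\,dB_t$ so as to minimize
\[
\mathbb E\Big[\int_0^T\Big(\tfrac12|\alpha_t|^2+F(X_t,t,m(X_t,t))\Big)dt+G(X_T,m(X_T,T))\Big].
\]
Here $F$ is the running cost and $G$ is the terminal cost. In equilibrium, the value function $u$ and the density $m$ satisfy
\begin{equation}\label{mfg}
\begin{cases}
-\p_tu-\Delta u+\frac12|\nabla u|^2=F(x,t,m)&\text{in }\T^n\times(0,T),\\
\p_tm-\Delta m-\dv(m\nabla u)=0&\text{in }\T^n\times(0,T),\\
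u(x,T)=G(x,m(x,T)),\quad m(x,0)=m_0(x)&\text{in }\T^n.
\end{cases}
\end{equation}
The solution is unique when the costs increase with the density \cite{LL}, and its regularity can be studied by the Hopf--Cole transform \cite{CLLP,Gue}.

The inverse problem is to find $F$ and $G$ from the measurement map
\[
\cM_{F,G}(m_0)=u(\cdot,0).
\]
The number $\cM_{F,G}(m_0)(x)$ is the total cost of an agent who starts at $x$. We ask whether one such agent is enough. That is, for a fixed $x_0\in\T^n$ we study unique identifiability in the problem
\begin{equation}\label{ip}
\big(m_0\mapsto\cM_{F,G}(m_0)(x_0)\big)\ \longrightarrow\ (F,G).
\end{equation}

The map $\cM_{F,G}$ was introduced by Liu, Mou and Zhang. They proved in \cite[Theorem 2.2]{LMZ} that the whole map determines $F(x,z)$ and $G(x,z)$ if both are entire in $z$ and vanish at $z=0$. The proof linearizes repeatedly at $(u,m)=(0,0)$, so it uses populations whose mass tends to zero. Ren, Soedjak and Wang \cite{RSW} treated several populations. Liu and Zhang \cite{LZ1,LZ3} kept the mass equal to one by linearizing at the uniform density, and recovered analytic running costs from boundary data. In \cite{LZ2} they also recovered a coefficient of the Hamiltonian, using the terminal cost as a second input. Linearization at unknown stationary states, with Cauchy data on the boundary, is developed in \cite{LLZ,LiuLo}. See \cite{Survey} for a survey.

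The result closest to \eqref{ip} is due to Ren, Soedjak, Wang and Zhai \cite{RSWZ}. They work with probability densities in a bounded domain, with $G=0$, and recover a holomorphic state-independent cost $F(z)$ with $F'(1)>0$ from two averages of $u(\cdot,0)$. They leave open the case $F=f(z)+V(x)$, even for known $f$, because no equilibrium is then known at which to linearize.

We solve \eqref{ip} for $n\ge2$ and smooth monotone costs, and describe exactly which pairs of costs give the same data (Theorem~\ref{main}). We use only probability densities. There is no analyticity assumption in $x$ or $z$, no condition at zero density, no restriction on $T$, and no known or stationary equilibrium. In particular, for $n\ge2$ and $f'>0$ this answers the periodic version of the question in \cite{RSWZ}, with one point value in place of the two averages. For costs analytic in $z$, any nonempty open set of initial densities is enough (Theorem~\ref{local}). We also strengthen the theorem of \cite{LMZ} in its own class, in every dimension and without monotonicity (Theorem~\ref{partial}).

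The proof of Theorem~\ref{main} uses only two derivatives of the data, taken at an unknown equilibrium. The first derivative of $\cM_{F,G}$ is a pseudodifferential operator of order $-2$. The second derivative of $\cM_{F,G}(\cdot)(x_0)$ is a bilinear form whose kernel is singular on the diagonal. We show that this singularity at a point $y$ near $x_0$ determines the trace-free Hessian of $u(\cdot,0)$ at $y$. Thus $y$ becomes a new observation point, and the argument can be repeated until it covers the torus.

Several tools are borrowed. Higher-order linearization is due to Kurylev--Lassas--Uhlmann \cite{KLU}. Tzou \cite{Tzou} and Salo--Tzou \cite{ST} showed, for nonlinear wave and elliptic equations, that it can make observation at one point sufficient, and we follow \cite{ST} in testing against a solution with Dirac data. Computing a symbol from a Riccati equation, and reading Taylor coefficients from it, is the method of Lee--Uhlmann \cite{LU} for the Dirichlet-to-Neumann map. Uniqueness for the MFG system from two initial conditions is due to Klibanov--Li--Liu \cite{KLL}.

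Section~2 states the main results. Section~3 treats the forward problem, and Section~4 gives examples of non-uniqueness. Section~5 proves Theorems~\ref{main} and~\ref{local}. Section~6 deals with the class of \cite{LMZ}.

\section{Preliminaries and Statement of Main Results}

\subsection{Notations and Basic Setting}

Let $Q=\T^n\times[0,T]$. We fix $\alpha\in(0,1)$ and write $\cC^k=C^{k+\alpha,(k+\alpha)/2}(Q)$ for the parabolic H\"older spaces and $H^s$ for the Sobolev spaces on $\T^n$. The pairing of distributions and functions on $\T^n$ is $\la\cdot,\cdot\ra$, and $A^*$ is the transpose of an operator $A$. A matrix is \emph{scalar} if it is a multiple of the identity. The initial densities are taken from
\[
\cP=\Big\{m_0\in C^\infty(\T^n):\ m_0>0,\ \int_{\T^n}m_0\,dx=1\Big\},
\]
with the $C^\infty$ topology. This is an open subset of a closed affine subspace of a Fr\'echet space, so it is a Baire space.

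\subsection{Mean Field Game}

A \emph{smooth solution} of \eqref{mfg} is a solution in $C^\infty(Q)^2$ with $m>0$.

\begin{defi}\label{adm}
A pair of real functions $(F,G)$ is \emph{admissible} if:
\begin{enumerate}
\item[(i)] $F\in C^\infty(Q\times(0,\infty))$, $G\in C^\infty(\T^n\times(0,\infty))$, and $F(x,\cdot,z)$ is real analytic on $[0,T]$ for each $(x,z)$, for instance constant;
\item[(ii)] $F_z>0$ and $G_z\ge0$;
\item[(iii)] \eqref{mfg} has a smooth solution for every $m_0\in\cP$.
\end{enumerate}
The \emph{reachable set} of the pair is
\[
\mathcal R_{F,G}=\{(x,m(x,T)):\ x\in\T^n,\ m_0\in\cP\}.
\]
\end{defi}

\begin{rmk}
Condition (iii) only says that the data exist. By Proposition~\ref{forward} it follows from (i) and (ii) whenever
\begin{equation}\label{osc}
C_0:=\sup_{x,y,t,z}|F(x,t,z)-F(y,t,z)|<\infty .
\end{equation}
This covers bounded running costs, and all $F=f(z)+V(x)$ with $f'>0$, whatever the growth of $f$ and $G$.
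\end{rmk}

\subsection{Inverse Problems}

We write $\cM_j=\cM_{F_j,G_j}$.

\begin{thm}\label{main}
Let $n\ge2$, let $x_0\in\T^n$, and let $(F_1,G_1)$ and $(F_2,G_2)$ be admissible. Then
\begin{equation}\label{data}
\cM_1(m_0)(x_0)=\cM_2(m_0)(x_0)
\end{equation}
for all $m_0\in\cP$ if and only if there is a function $\kappa\in C^\infty([0,T])$ such that
\begin{equation}\label{gauge}
F_1-F_2=\kappa(t)\ \text{ on }Q\times(0,\infty),\qquad
G_1-G_2=-\int_0^T\kappa\,dt\ \text{ on }\mathcal R_{F_1,G_1}.
\end{equation}
In that case the two games have the same density $m$ and the same optimal feedback $-\nabla u$ for every $m_0\in\cP$.
\end{thm}

In particular, if the running costs are independent of $t$ and agree at one point $(x,z)$, then \eqref{data} gives $F_1=F_2$ everywhere and $G_1=G_2$ on the reachable set.

\begin{thm}\label{local}
In the setting of Theorem~\ref{main}, suppose that $F_j$ and $G_j$ are also real analytic in $z\in(0,\infty)$. If \eqref{data} holds for all $m_0$ in some nonempty open subset of $\cP$, then \eqref{gauge} holds with $\T^n\times(0,\infty)$ in place of $\mathcal R_{F_1,G_1}$.
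\end{thm}

The proofs use $n\ge2$ in an essential way, and we make no claim about one-point data when $n=1$. The result for the class of \cite{LMZ} is stated and proved in Section~6.

\section{Well-posedness of the forward problems}

Given a smooth solution $(u,m)$, put
\begin{gather*}
b=\nabla u,\qquad c=F_z(x,t,m),\qquad g=G_z(x,m(x,T)),\\
A=-\Delta+b\cdot\nabla,\qquad M=-\dv(m\nabla\,\cdot\,).
\end{gather*}
The linearization of \eqref{mfg}, with sources, is
\begin{equation}\label{lin}
\begin{cases}
-\p_tv+Av-c\rho=h_1,\qquad \p_t\rho+A^*\rho+Mv=h_2,\\
v(T)-g\rho(T)=h_3,\qquad \rho(0)=f.
\end{cases}
\end{equation}
We use the Schauder and $L^p$ estimates for scalar parabolic equations \cite[Chapter IV]{LSU}.

\begin{lem}\label{iso}
Suppose that $c\ge0$ and $g\ge0$. For every integer $k\ge0$, the map $(v,\rho)\mapsto(h_1,h_2,h_3,f)$ is an isomorphism from $(\cC^{k+2})^2$ onto $(\cC^k)^2\times C^{k+2+\alpha}(\T^n)^2$.
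\end{lem}

\begin{proof}
Put $u^\sharp=u+2\log m$, $q=v+2\rho/m$ and $\gamma=gm(T)/(2+gm(T))$. By the equation for $m$, the system \eqref{lin} is equivalent to
\begin{align*}
-\p_tv+Av-c\rho&=h_1,& v(T)-\gamma q(T)&=(1-\gamma)h_3,\\
\p_tq-\Delta q-\nabla u^\sharp\cdot\nabla q+c\rho&=2h_2/m-h_1,& q(0)-v(0)&=2f/m_0,
\end{align*}
where $\rho=m(q-v)/2$. The terms $c\rho$ are compact from $(\cC^{k+2})^2$ to $\cC^k$. Let $\mathcal T_1$ be the operator on $(v,q)$ given by the left sides without these terms. Let $\mathcal T_0$ be obtained by also deleting $\gamma q(T)$ and $v(0)$.

The operator $\mathcal T_0$ consists of two uncoupled Cauchy problems and is an isomorphism. With respect to the splitting into interior sources and end data, $\mathcal T_1\mathcal T_0^{-1}$ is triangular with diagonal entries $I$ and $I+\mathcal K$. Here $\mathcal K$ is compact, because a homogeneous parabolic equation smooths its data over $[0,T]$. Hence our map is Fredholm of index zero.

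If the data vanish, integration of $\frac{d}{dt}\la v,\rho\ra$ gives
\[
\int_{\T^n}g\rho(T)^2+\int_Q\big(c\rho^2+m|\nabla v|^2\big)=0 .
\]
Thus $\nabla v=0$. The equations then give $\rho=0$ and $v=0$.
\end{proof}

\begin{prop}\label{forward}
Suppose that $(F,G)$ satisfies (i) and (ii) of Definition~\ref{adm}.
\begin{enumerate}
\item[(a)] The system \eqref{mfg} has at most one solution in $(\cC^2)^2$ with $m>0$. If $(F,G)$ is admissible, $m_0\mapsto(u,m)$ extends to a $C^\infty$ map from a neighbourhood of $\cP$ in $C^{2+\alpha}(\T^n)$ to $(\cC^2)^2$.
\item[(b)] If \eqref{osc} holds, then $(F,G)$ is admissible.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Two solutions $(u,m)$ and $(u',m')$ satisfy the Lasry--Lions identity
\begin{multline*}
\int_{\T^n}(G(m)-G(m'))(m-m')\big|_{t=T}\\
+\int_Q\Big((F(m)-F(m'))(m-m')+\frac{m+m'}2|\nabla u-\nabla u'|^2\Big)=0 .
\end{multline*}
So $m=m'$ and $\nabla u=\nabla u'$, and then $u=u'$. The second assertion follows from Lemma~\ref{iso} and the implicit function theorem.

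(b) Fix $m_0\in\cP$ and consider the costs $(\theta F,\theta G)$, $0\le\theta\le1$. We bound the solutions uniformly in $\theta$. The function $u^\sharp=u+2\log m$ satisfies
\[
\p_tu^\sharp-\Delta u^\sharp-\tfrac12|\nabla u^\sharp|^2=-\theta F(x,t,m).
\]
Let $a(t)=\max_xu$, $a^\sharp(t)=\max_xu^\sharp$ and $\zeta=e^{(a^\sharp-a)/2}$. We have $m\le\zeta$ at a maximum point of $u(\cdot,t)$, and $m\ge\zeta$ at a maximum point of $u^\sharp(\cdot,t)$. Hence, for almost every $t$,
\[
-a'\le\theta\max_xF(x,t,\zeta),\qquad (a^\sharp)'\le-\theta\min_xF(x,t,\zeta).
\]
Adding gives $(a^\sharp-a)'\le C_0$. As $\zeta(0)\le\max m_0$, the function $\zeta$ is bounded above. The first inequality and $a(T)\le\theta\max_xG(x,\zeta(T))$ now bound $a$ from above, and so $a^\sharp$ is bounded above too. The same argument with minima and reversed inequalities bounds $u$ and $u^\sharp$ from below.

Therefore $\phi=e^{-u/2}$, $\psi=e^{u^\sharp/2}$ and $m=\phi\psi$ lie between two positive constants. They satisfy
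\begin{equation}\label{hopf}
\p_t\phi+\Delta\phi=\tfrac\theta2F\phi,\qquad
\p_t\psi-\Delta\psi=-\tfrac\theta2F\psi,\qquad \psi(0)=m_0/\phi(0).
\end{equation}
The terminal condition is $u-\theta G(x,e^{(u^\sharp-u)/2})=0$. Its left side has derivative at least $1$ in $u$, so it expresses $\phi(T)$ as a smooth function of $(x,\psi(T),\theta)$.

Interior estimates for \eqref{hopf} bound $\phi(0)$ and $\psi(T)$ in $C^\alpha$. The end conditions then bound $\psi(0)$ and $\phi(T)$ in $C^\alpha$, so $\phi,\psi$ are bounded in $\cC^0$. In the same way, a bound in $\cC^k$ gives bounds for the four end values in $C^{k+2+\alpha}$, and hence a bound in $\cC^{k+2}$. So all solutions are smooth, with uniform bounds. The set of $\theta$ for which a solution exists is therefore closed. It is open by Lemma~\ref{iso}, and it contains $0$.
\end{proof}

The next lemma is a periodic version of a uniqueness result of \cite{KLL}. We include a short proof.

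\begin{lem}\label{cauchy}
Let $v,\rho$ and the vector field $J$ be smooth on $Q$, and suppose that
\[
\p_t\rho-\Delta\rho=\dv J,\qquad |\p_tv+\Delta v|+|J|\le C(|\nabla v|+|\rho|).
\]
If $v(0)=\rho(0)=0$, then $v=\rho=0$ on $Q$.
\end{lem}

\begin{proof}
The energy estimate and Gronwall's inequality give
\begin{equation}\label{energy}
\|\rho(t)\|_{L^2}^2\le C\int_0^t\|\nabla v(t')\|_{L^2}^2\,dt'.
\end{equation}
For $0<t_1\le T$ and $\tau>0$ put $\varphi=\tau(t_1-t)^2/2$, $y=e^\varphi v$ and $Y=\Delta y-\varphi'y$. Let $\|\cdot\|$ be the norm of $L^2(\T^n\times(0,t_1))$. Since $\varphi$ decreases on $[0,t_1]$, \eqref{energy} gives $\|e^\varphi\rho\|\le C\|\nabla y\|$. As $\p_ty+Y=e^\varphi(\p_tv+\Delta v)$, we obtain
\[
\|\p_ty+Y\|^2\le C_1\|\nabla y\|^2\le C_1\big(\|Y\|\|y\|+\tau t_1\|y\|^2\big),
\]
with $C_1$ independent of $\tau$ and $t_1$. Integration by parts in the cross term gives
\[
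\|\p_ty+Y\|^2\ge\|Y\|^2+\tau\|y\|^2-\|\nabla v(t_1)\|_{L^2}^2 .
\]
If $C_1t_1\le1/2$, it follows that $(\tau/2-C_1^2/4)\|y\|^2\le\|\nabla v(t_1)\|_{L^2}^2$. Since $|v|\le|y|$, letting $\tau\to\infty$ shows that $v=0$ for $t\le t_1$. Then $\rho=0$ there by \eqref{energy}. Finitely many such steps cover $[0,T]$.
\end{proof}

\section{Non-uniqueness and discussion of the admissibility conditions}

We first prove the easy implication in Theorem~\ref{main}, and show that the reachable set is a real restriction.

\begin{prop}\label{nonunique}
\leavevmode
\begin{enumerate}
\item[(a)] If two admissible pairs satisfy \eqref{gauge}, then $m_2=m_1$ and $u_2=u_1+\int_0^t\kappa$ for every $m_0\in\cP$. In particular $\cM_1=\cM_2$ on $\cP$.
\item[(b)] If $(F,G)$ is admissible and $F,G$ are bounded, then $\mathcal R_{F,G}\subset\T^n\times(0,z_*]$ for some $z_*<\infty$. Consequently, adding to $G$ a smooth nondecreasing function of $z$ that vanishes on $(0,z_*]$ does not change $\cM_{F,G}$ on $\cP$.
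\end{enumerate}
\end{prop}

\begin{proof}
(a) The pair $(u_1+\int_0^t\kappa,\,m_1)$ solves the second system, whose solution is unique.

(b) By the maximum principle, $|u|\le\sup|G|+T\sup|F|$. So in \eqref{hopf}, with $\theta=1$, the function $\psi(0)$ is bounded in $L^1$ uniformly in $m_0\in\cP$. Hence $m(T)=\phi(T)\psi(T)\le Ce^{T\Delta}\psi(0)\le z_*$.
\end{proof}

\begin{prop}
Theorem~\ref{main} is false if $F_z>0$ is weakened to $F_z\ge0$, even when $u(\cdot,0)$ is observed on the whole torus.
\end{prop}

\begin{proof}
Take $F_1=0$ and a smooth nonconstant $G_1=G_1(x)$. Then $\cM_1(m_0)$ equals the nonconstant function $a=-2\log(e^{T\Delta}e^{-G_1/2})$ for every $m_0$. Take $F_2=-\Delta a+\frac12|\nabla a|^2$ and $G_2=a$. Then $u_2=a$, so $\cM_2=\cM_1$. But $F_2$ is not constant, since it has positive integral and is nonpositive at a minimum point of $a$.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{local}}

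Throughout this section $n\ge2$. In the first two subsections we fix an admissible pair, a density $m_0\in\cP$ and the corresponding solution, and write $\cM=\cM_{F,G}$.

We use classical pseudodifferential operators on $\T^n$, written in the Weyl quantization with symbols periodic in $x$ \cite[Sections 18.1 and 18.5]{Hor}. The symbol of a product has the expansion
\begin{equation}\label{weyl}
\sum_{j\ge0}\frac{1}{j!\,(2i)^j}(\p_\xi\cdot\p_y-\p_x\cdot\p_\eta)^j\,a(x,\xi)a'(y,\eta)\Big|_{y=x,\,\eta=\xi}.
\end{equation}
All families of operators are smooth in $t\in[0,T]$, and $\equiv$ means equality modulo a smooth family of smoothing operators. If the kernel of an operator is smooth on $\Omega\times\Omega$, with $\Omega$ open, all homogeneous terms of its symbol vanish over $\Omega$.

For a vector field $\beta$ we put
\[
r=|\xi|^2,\qquad S_\beta=\sum_{i,j}\p_i\beta_j\,\xi_i\xi_j,\qquad X_\beta=\beta\cdot\nabla .
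\]
We write $O_j$ for any expression of the form $r^{-j}$ times a polynomial in $\xi$. This notation records the power of $r$ in the denominator, not the degree of homogeneity. We need two elementary facts.
\begin{enumerate}
\item[(E1)] The polynomial $r$ is prime in $\R[\xi]$, since it has no real linear factor when $n\ge2$. It divides $S_{\nabla a}(y,\cdot)$ if and only if $\nabla^2a(y)$ is scalar.
\item[(E2)] If $a\in C^\infty(\T^n)$ and $\nabla^2a$ is scalar everywhere, then $a$ is constant. Indeed, $\int(\Delta a)^2=\int|\nabla^2a|^2=\frac1n\int(\Delta a)^2$, so $\Delta a=0$.
\end{enumerate}

\subsection{First-order linearization}

Let $(v_f,\rho_f)$ solve \eqref{lin} with $h_1=h_2=h_3=0$. The derivative $\Lambda=D\cM(m_0)$ is given by $\Lambda f=v_f(0)$. Looking for $v_f$ in the form $K(t)\rho_f$ leads to the Riccati equation
\begin{equation}\label{ric}
-\p_tK+AK+KA^*+KMK\equiv c .
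\end{equation}
In the next lemma, $b,c,m$ are arbitrary smooth real coefficients on $Q$.

\begin{lem}\label{symbol}
Equation \eqref{ric} has a solution $K=K^*$ with symbol $k\sim k_2+k_4+\cdots$. The term $k_{2j}$ is homogeneous of degree $-2j$ in $\xi$, and is a universal real polynomial in $\xi$, $1/r$ and the derivatives of $b,c,m$. Moreover,
\begin{equation}\label{ks}
k_2=\frac{c}{2r},\qquad k_4=-\frac{cS_b}{2r^3}+O_2,\qquad
k_6=\frac{3cS_b^2}{2r^5}+N(b,c)+O_4,
\end{equation}
where $N$ is a universal bilinear differential expression in $(b,c)$ that contains no time derivatives.
\end{lem}

\begin{proof}
The symbols of $-\Delta$, $X_b$, $X_b^*$ and $M$ are
\[
r,\qquad ib\cdot\xi-\tfrac12\dv b,\qquad -ib\cdot\xi-\tfrac12\dv b,\qquad mr+\tfrac14\Delta m .
\]
Reversing the order of the factors in a product multiplies the terms with $j$ derivatives in $\xi$ by $(-1)^j$. So the terms with odd $j$ cancel in $KMK$. By \eqref{weyl}, the operator $-\Delta K-K\Delta$ has symbol $2rk-\frac12\Delta_xk$, and $X_bK+KX_b^*$ has symbol $\mathcal D_bk+\mathcal D_b'k+\cdots$, where
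\begin{equation}\label{Db}
\mathcal D_bk=b\cdot\nabla_xk-\sum_{i,j}\p_ib_j\,\xi_j\,\p_{\xi_i}k-(\dv b)k .
\end{equation}
The further terms $\mathcal D_b',\dots$ are real differential operators in $(x,\xi)$. They are linear in $b$ and lower the degree by $2,4,\dots$.

Thus only even degrees occur in \eqref{ric}, and the equation of degree $2-2j$ gives $2rk_{2j}$ in terms of the preceding terms. The first three equations are
\begin{align*}
2rk_2&=c,\\
2rk_4&=(\p_t+\tfrac12\Delta_x-\mathcal D_b)k_2-mrk_2^2,\\
2rk_6&=(\p_t+\tfrac12\Delta_x-\mathcal D_b)k_4-\mathcal D_b'k_2-2mrk_2k_4-\mu .
\end{align*}
Here $\mu$ consists of $\frac14(\Delta m)k_2^2$ and of products of derivatives of $k_2$, $mr$ and $k_2$ with two $\xi$-derivatives in all. Hence $\mu=O_3$. For a polynomial $p$ in $\xi$, \eqref{Db} gives
\begin{equation}\label{pole}
\mathcal D_b(p\,r^{-j})=2j\,p\,S_b\,r^{-j-1}+O_j .
\end{equation}
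Therefore $2rk_4=-cS_br^{-2}+O_1$, and then $2rk_6=3cS_b^2r^{-4}-\mathcal D_b'k_2+O_3$. This is \eqref{ks}, with $N=-\mathcal D_b'k_2/(2r)$.

All $k_{2j}$ are real and even in $\xi$. Asymptotic summation with even cutoffs gives a real even symbol, and so $K^*=K$.
\end{proof}

We return to the coefficients of our solution. Put $B=A^*+MK$, and let $Ef$ be the solution of
\[
(\p_t+B)Ef=0,\qquad (Ef)(0)=f .
\]
A linear map of $f$ will be called \emph{regular} if it is continuous from the $H^s$ norm to $C^\infty$ for every $s\in\R$.

\begin{lem}\label{param}
The maps $f\mapsto Ef,\,v_f,\,\rho_f$ extend continuously from $H^s$ to $C([0,T];H^s)$ for every $s$, and have the following properties.
\begin{enumerate}
\item[(a)] The map $f\mapsto(v_f-KEf,\ \rho_f-Ef)$ is regular. In particular $\Lambda\equiv K(0)$.
\item[(b)] Let $\Sigma\subset\T^n$ be closed, and let $\chi\in C^\infty(Q)$ vanish near $\Sigma\times\{0\}$. On distributions supported in $\Sigma$, the maps $f\mapsto\chi Ef,\ \chi v_f,\ \chi\rho_f$ are regular.
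\end{enumerate}
\end{lem}

\begin{proof}
We have $B=-\Delta+B_1$ with $B_1$ of order one, and
\[
\|e^{t\Delta}\|_{H^s\to H^{s+a}}\le Ct^{-a/2}\qquad(a\ge0,\ 0<t\le T).
\]
Duhamel's formula with $a=1$ shows that $E$ is well defined and continuous from $H^s$ to $C([0,T];H^s)$.

Let $\chi$ and $f$ be as in (b). Choose a cutoff $\chi'$ of the same kind with $\chi'=1$ near the support of $\chi$. The function $\chi Ef$ has zero initial value, and
\[
(\p_t-\Delta)(\chi Ef)=\big([\p_t-\Delta,\chi]-\chi B_1\big)Ef .
\]
If $\chi'Ef\in C([0,T];H^{s'})$, the right side lies in $C([0,T];H^{s'-1})$ by pseudolocality. Duhamel's formula with $a=3/2$ then gives $\chi Ef\in C([0,T];H^{s'+1/2})$. By induction, all spatial derivatives of $\chi Ef$ are bounded in terms of $\|f\|_{H^s}$. Each $\p_t^jEf$ is a pseudodifferential operator applied to $Ef$, so the same holds for time derivatives. Hence $\chi E$ and $\chi KE$ are regular. Taking $\Sigma=\T^n$ shows that $f\mapsto(Ef)(T)$ is regular.

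The pair $(KEf,Ef)$ solves \eqref{lin} with
\[
h_1=(-\p_tK+AK+KB-c)Ef,\qquad h_2=0,\qquad h_3=(K(T)-g)(Ef)(T).
\]
These are regular functions of $f$, by \eqref{ric} and the preceding paragraph. Lemma~\ref{iso} now gives (a), and the remaining assertions follow.
\end{proof}

Let $\ell$ be a distribution and put $(w,\sigma)=(v_\ell,\rho_\ell)$. Every smooth solution of \eqref{lin} satisfies
\begin{equation}\label{green}
\la\ell,v(0)\ra=\la w(0),f\ra+\la\sigma(T),h_3\ra+\int_0^T\big(\la\sigma,h_1\ra+\la w,h_2\ra\big)dt .
\end{equation}
For smooth $\ell$ this follows from $\frac d{dt}(\la\sigma,v\ra-\la w,\rho\ra)=-\la\sigma,h_1\ra-\la w,h_2\ra$. The general case follows by density.

\begin{lem}\label{nondeg}
There is $R>0$, depending on $m_0$, with the following property. If $x\in\T^n$ and $\ell\in\{\delta_x,\p_1\p_2\delta_x\}$, then $\nabla^2(\Lambda\ell)(y)$ is not scalar for $0<|y-x|<R$.
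\end{lem}

\begin{proof}
Let $\Phi$ be the standard fundamental solution of $-\Delta$ in $\R^n$. By Lemmas~\ref{symbol} and~\ref{param}, near the diagonal the kernel of $\Lambda$ is
\[
\tfrac12c(y,0)\Phi(y-x)+\Lambda'(y,x),
\]
where $\Lambda'$ is the kernel of an operator of order $-3$. The derivatives of $\Lambda'$ of order $j$ are $O(|y-x|^{3-n-j})$ whenever $n+j>3$ \cite[Chapter VI, Section 4]{Stein}. Write $\ell=P\delta_x$, where $P$ has order $d\in\{0,2\}$. Then, uniformly in $x$,
\[
\nabla^2(\Lambda\ell)(y)=\tfrac12c(y,0)(\nabla^2P\Phi)(y-x)+O(|y-x|^{1-n-d}).
\]
The matrix $\nabla^2P\Phi$ is trace-free and homogeneous of degree $-n-d$, and $c>0$. So it suffices to show that this matrix does not vanish at any $\zeta\ne0$.

For $P=1$, Euler's identity gives $\nabla^2\Phi(\zeta)\zeta=(1-n)\nabla\Phi(\zeta)\neq0$. For $P=\p_1\p_2$, the function $P\Phi$ is a nonzero multiple of $\zeta_1\zeta_2|\zeta|^{-n-2}$. If its Hessian vanished at a point, so would its gradient and its value, by Euler's identity. Then $\zeta_1\zeta_2$ would vanish to third order at that point, which is impossible.
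\end{proof}

\subsection{Second-order linearization}

Let $f_1,f_2$ be smooth, and write $(v_i,\rho_i)=(v_{f_i},\rho_{f_i})$. The second derivative of $(u,m)$ in the directions $f_1,f_2$ solves \eqref{lin} with $f=0$ and
\[
h_1=F_{zz}\rho_1\rho_2-\nabla v_1\cdot\nabla v_2,\quad
h_2=\dv(\rho_1\nabla v_2+\rho_2\nabla v_1),\quad
h_3=G_{zz}\rho_1(T)\rho_2(T).
\]
By \eqref{green},
\begin{multline}\label{tri}
\la\ell,D^2\cM(m_0)(f_1,f_2)\ra=\la\sigma(T),h_3\ra\\
+\int_0^T\Big(\la\sigma,F_{zz}\rho_1\rho_2-\nabla v_1\cdot\nabla v_2\ra-\la\nabla w,\rho_1\nabla v_2+\rho_2\nabla v_1\ra\Big)dt .
\end{multline}
Call a bilinear form on $C_c^\infty(\Omega)$ \emph{negligible} if it is bounded by $C_s\|f_1\|_{H^s}\|f_2\|_{H^s}$ for every $s\in\R$. Such a form has a smooth kernel on $\Omega\times\Omega$.

\begin{lem}\label{second}
Let $\ell$ be supported at $x$, let $w_0=\Lambda\ell$, and let $\Omega$ be open with $x\notin\overline\Omega$. On $C_c^\infty(\Omega)$, the form \eqref{tri} differs by a negligible form from $\la L_0f_1,f_2\ra$, where $L_0$ is a classical pseudodifferential operator. Over $\Omega$, the terms of degree $-4$ and $-6$ in its symbol are
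\begin{equation}\label{ls}
l_4=-\frac{cS_{\nabla w_0}}{2r^3}+O_2,\qquad
l_6=\frac{3c\,S_{\nabla u}S_{\nabla w_0}}{r^5}+N(\nabla w_0,c)+O_4,
\end{equation}
where $c$ and $u$ are evaluated at $t=0$.
\end{lem}

\begin{proof}
Choose $\eta\in C^\infty(\T^n)$ equal to $1$ near $\overline\Omega$ and to $0$ near $x$. By Lemma~\ref{param}(b), the functions
\[
\dot b=\nabla(\eta w),\qquad \dot m=\eta\sigma,\qquad \dot c=F_{zz}\,\eta\sigma
\]
are smooth on $Q$. Put $\dot M=-\dv(\dot m\nabla\,\cdot\,)$.

We make three reductions in \eqref{tri}. First, the terminal term is negligible by Lemma~\ref{param}(b). Second, so is the contribution of $(1-\eta)(w,\sigma)$, since $(v_i,\rho_i)$ is a regular function of $f_i$ near $\operatorname{supp}(1-\eta)\times[0,T]$. Third, in what remains we may replace $(v_i,\rho_i)$ by $(KEf_i,Ef_i)$. Indeed, by Lemma~\ref{param}(a), each error term pairs a regular function of one input with a distribution bounded in $C([0,T];H^{s-1})$ by the $H^s$ norm of the other. So, up to a negligible form, \eqref{tri} equals
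\[
\int_0^T\la ZEf_1,Ef_2\ra\,dt,\qquad Z=\dot c-K\dot MK-X_{\dot b}K-KX_{\dot b}^* .
\]

Apply Lemma~\ref{symbol} to the coefficients $(b,c,m)+\varepsilon(\dot b,\dot c,\dot m)$. Let $l_{2j}$ be the derivative of $k_{2j}$ at $\varepsilon=0$, and let $L(t)$ have symbol $l\sim\sum l_{2j}$. Differentiating each homogeneous part of \eqref{ric} in $\varepsilon$, and using $B^*=A+KM$, we get
\[
-\p_tL+B^*L+LB\equiv Z .
\]
On the other hand,
\[
-\frac d{dt}\la LEf_1,Ef_2\ra=\la(-\p_tL+B^*L+LB)Ef_1,Ef_2\ra .
\]
We integrate in time. The term at $t=T$ is negligible, so the first assertion holds with $L_0=L(0)$.

On $\Omega\times\{0\}$ we have $\sigma=0$, hence $\dot c=0$, and also $\dot b=\nabla w_0$. Differentiation in $\varepsilon$ preserves the classes $O_j$, and $N$ contains no time derivatives. So \eqref{ls} follows by differentiating \eqref{ks}.
\end{proof}

\subsection{Unique determination of the total cost}

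From now on, a subscript $j=1,2$ on $u,m,b,c,K,\Lambda$ refers to the admissible pair $(F_j,G_j)$.

\begin{prop}\label{spread}
If \eqref{data} holds on an open set $\cU\subset\cP$, then $\cM_1(m_0)=\cM_2(m_0)$ on $\T^n$ for every $m_0\in\cU$.
\end{prop}

\begin{proof}
Put $e(m_0)=\cM_1(m_0)-\cM_2(m_0)$. This is a continuous map from $\cP$ to $C^2(\T^n)$. It therefore suffices to find, in each nonempty open subset of $\cU$, a density at which $e$ vanishes.

By Lemma~\ref{nondeg} and Baire's theorem, such a subset contains a nonempty open set $\cV$ with the following property. For one fixed $R>0$, the conclusion of Lemma~\ref{nondeg} for the first game holds for all $m_0$ in a dense subset $\cV'$ of $\cV$. Call $x\in\T^n$ \emph{observed} if there is $\ell\in\{\delta_x,\p_1\p_2\delta_x\}$ such that
\begin{equation}\label{obs}
\la\ell,e(m_0)\ra=0\qquad\text{for all }m_0\in\cV .
\end{equation}

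\smallskip\noindent
\emph{Claim.} If $x$ is observed, then $\nabla^2e(m_0)(y)$ is scalar for all $m_0\in\cV$ and $|y-x|<R$.
\smallskip

By continuity we may assume that $m_0\in\cV'$ and $y\ne x$. Let $\Omega$ be a ball around $y$ whose closure lies in $\{0<|\cdot-x|<R\}$. We may differentiate \eqref{obs} in all smooth directions of mean zero. By \eqref{green}, one differentiation shows that $\Lambda_1\ell-\Lambda_2\ell$ is constant. So $\nabla w_0$ is the same for the two games. By the choice of $R$ and (E1), $r$ does not divide $S_{\nabla w_0}$ at any point of $\Omega$.

A second differentiation shows that the forms \eqref{tri} of the two games agree when $f_1$ and $f_2$ have mean zero. So the difference of the two operators $L_0$ defines a negligible form on the functions of mean zero in $C_c^\infty(\Omega)$. Fix $\chi_0\in C_c^\infty(\Omega)$ with integral one. Replacing $f_i$ by $f_i-(\int f_i)\chi_0$ changes this form by a negligible one, so the form is negligible on all of $C_c^\infty(\Omega)$. Hence the terms \eqref{ls} of the two games agree over $\Omega$.

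Multiply the difference of the terms $l_4$ by $r^3$. We find that $r$ divides $(c_1-c_2)S_{\nabla w_0}$, so $c_1=c_2$ on $\Omega\times\{0\}$. The terms $N(\nabla w_0,c_j)$ then agree over $\Omega$. Now multiply the difference of the terms $l_6$ by $r^5$. We find that $r$ divides
\[
3c_1\,S_{\nabla e(m_0)}\,S_{\nabla w_0}.
\]
As $c_1>0$ and $r$ is prime, $r$ divides $S_{\nabla e(m_0)}$. By (E1), this proves the claim.

A scalar Hessian has zero off-diagonal entries. So the claim shows that every point within distance $R$ of an observed point is observed. The point $x_0$ is observed and $\T^n$ is connected, so all points are observed. By the claim and (E2), $e(m_0)$ is a constant function for each $m_0\in\cV$. It vanishes at $x_0$, so it is zero.
\end{proof}

\subsection{Simultaneous recovery of the running and terminal costs}

For a nonempty convex open set $\cU\subset\cP$, put
\[
\Gamma_\cU=\{(x,m_0(x)):\ x\in\T^n,\ m_0\in\cU\}.
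\]
This set is connected. It is open, because $m_0$ can be perturbed by functions of mean zero that equal a small constant near a given point. Clearly $\Gamma_\cP=\T^n\times(0,\infty)$.

\begin{prop}\label{running}
If $\cM_1=\cM_2$ on $\cU$, there is a smooth function $\kappa$ such that $(F_1-F_2)(x,t,z)=\kappa(t)$ for all $(x,z)\in\Gamma_\cU$ and $t\in[0,T]$.
\end{prop}

\begin{proof}
Fix $m_0\in\cU$. For a quantity $a$ attached to each game, write $[a]_j=\p_t^j(a_1-a_2)|_{t=0}$. We prove by induction on $j\ge0$ that
\begin{equation}\label{ind}
[K]_i\equiv0,\ \ [m]_i=0\quad(i\le j),\qquad\quad [b]_i=0,\ \ [c]_i=0\quad(i<j).
\end{equation}
The operators $\Lambda_1$ and $\Lambda_2$ agree on functions of mean zero, so their difference is smoothing. By Lemma~\ref{param}(a), this gives \eqref{ind} for $j=0$.

Assume \eqref{ind}, and put $\beta=[b]_j=\nabla[u]_j$. Differentiate \eqref{ric} $j$ times at $t=0$ and subtract the two equations. The result is
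\begin{equation}\label{diffric}
[K]_{j+1}\equiv X_\beta K_1(0)+K_1(0)X_\beta^*-[c]_j .
\end{equation}
The part of degree $0$ gives $[c]_j=0$. By \eqref{pole}, the part of degree $-2$ is
\[
\frac{[c]_{j+1}}{2r}=\frac{c_1S_\beta}{r^2}+O_1 .
\]
So $r$ divides $S_\beta$ at every point, and $\beta=0$ by (E1) and (E2). Now \eqref{diffric} gives $[K]_{j+1}\equiv0$, and the equation for $m$ gives $[m]_{j+1}=0$. The induction is complete.

Thus $m_1-m_2$, $b_1-b_2$ and $c_1-c_2$ vanish to infinite order at $t=0$. By the gradient of the first equation in \eqref{mfg}, so does $\nabla\big(F_1(x,t,m_1)-F_2(x,t,m_2)\big)$. Put $D=F_1-F_2$, and let $\Psi$ be $\p_zD$ or one of the $\p_{x_i}D$. It follows that $\Psi(x,t,m_1(x,t))$ vanishes to infinite order at $t=0$, for every $m_0\in\cU$.

Suppose that $\p_t^i\Psi|_{t=0}$ vanishes on $\Gamma_\cU$ for all $i<j$. As $\Gamma_\cU$ is open, the $z$-derivatives of these functions vanish there too. The chain rule then gives
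\[
0=\p_t^j\big(\Psi(x,t,m_1(x,t))\big)\big|_{t=0}=(\p_t^j\Psi)(x,0,m_0(x)).
\]
By induction, all $\p_t^j\Psi|_{t=0}$ vanish on $\Gamma_\cU$. Hence each $\p_t^jD|_{t=0}$ is constant on the connected set $\Gamma_\cU$. Since $D$ is real analytic in $t$, the function $D(x,\cdot,z)$ is the same for all $(x,z)\in\Gamma_\cU$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{nonunique}(a), it remains to deduce \eqref{gauge} from \eqref{data}. Propositions~\ref{spread} and~\ref{running}, with $\cU=\cP$, give $\cM_1=\cM_2$ and $F_1-F_2=\kappa(t)$. Fix $m_0\in\cP$ and put
\[
v=u_1-u_2+\int_0^t\kappa,\qquad \rho=m_1-m_2,\qquad J=\rho\nabla u_1+m_2\nabla v .
\]
Then $v(0)=\rho(0)=0$, $\p_t\rho-\Delta\rho=\dv J$, and
\[
-\p_tv-\Delta v+\tfrac12(\nabla u_1+\nabla u_2)\cdot\nabla v=F_2(x,t,m_1)-F_2(x,t,m_2).
\]
Both densities take values in a compact subset of $(0,\infty)$, so Lemma~\ref{cauchy} applies and gives $v=\rho=0$. At $t=T$ this reads
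\begin{equation}\label{terminal}
(G_1-G_2)(x,m_1(x,T))=-\int_0^T\kappa\,dt ,
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
We may assume that \eqref{data} holds on a nonempty convex open set $\cU$. Propositions~\ref{spread} and~\ref{running} and analyticity in $z$ give $F_1-F_2=\kappa(t)$ everywhere. As in the preceding proof, \eqref{terminal} holds for all $m_0\in\cU$. The sets
\[
I_x=\{m_1(x,T):\ m_0\in\cU\}
\]
are intervals. By analyticity in $z$ and continuity in $x$, it suffices to show that $I_x$ has more than one point for a dense set of $x$.

Suppose instead that $I_x$ is a single point for all $x$ in a ball $\Omega$. Then, in the first game, $\rho_\ell(T)=0$ on $\Omega$ for every smooth $\ell$ of mean zero. Solve \eqref{lin} with $h_1=h_2=f=0$ and a nonconstant $h_3\in C_c^\infty(\Omega)$. By \eqref{green}, $v(0)$ is a constant $a$. Lemma~\ref{cauchy}, applied to $(v-a,\rho)$, gives $v=a$ and $\rho=0$. Then $h_3=a$, a contradiction.
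\end{proof}

\begin{rmk}
Analyticity in $t$ was used only in the last sentence of the proof of Proposition~\ref{running}. Without it, the data at $x_0$ still determine the whole map $\cM_{F,G}$ on $\cP$, and each $\p_t^jF|_{t=0}$ up to an additive constant.
\end{rmk}

\section{Inverse Problems for MFGs without Monotonicity}

We now turn to the classes of \cite{LMZ}.

\begin{defi}
We write $F\in\mathcal A$ if $z\mapsto F(\cdot,\cdot,z)$ is entire with values in $\cC^2$, is real for real $z$, and vanishes at $z=0$. We write $G\in\mathcal B$ if $z\mapsto G(\cdot,z)$ has the same properties with values in $C^{2+\alpha}(\T^n)$.
\end{defi}

For such costs, \cite[Theorem 3.1]{LMZ} states that \eqref{mfg} has a unique small solution in $(\cC^2)^2$ for each small $m_0\in C^{2+\alpha}(\T^n)$. This solution depends holomorphically on $m_0$ and vanishes for $m_0=0$. In this section $\cM_{F,G}$ is defined by this solution.

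\begin{thm}\label{partial}
Let $n\ge1$, $F_1,F_2\in\mathcal A$ and $G_1,G_2\in\mathcal B$. If $n=1$, suppose that $F_1-F_2$ is independent of $t$. Let $\omega,\omega'\subset\T^n$ be nonempty open sets. If
\[
\cM_1(m_0)=\cM_2(m_0)\quad\text{on }\omega'
\]
for all sufficiently small nonnegative $m_0\in C_c^\infty(\omega)$, then $F_1=F_2$ and $G_1=G_2$.
\end{thm}

This contains Theorems 2.1 and 2.2 of \cite{LMZ}, in which $\omega=\omega'=\T^n$ and $F_1-F_2$ is independent of $t$. The sets $\omega$ and $\omega'$ may be disjoint.

\begin{proof}
We begin with the successive linearization of \cite{LMZ}. Let $k\ge1$, and suppose that the $z$-derivatives of order less than $k$ of the two pairs agree at $z=0$. We must show that
\[
a=\p_z^k(F_1-F_2)|_{z=0}\quad\text{and}\quad a_T=\p_z^k(G_1-G_2)|_{z=0}
\]
vanish. Take $m_0=\varepsilon f$ with $0\le f\in C_c^\infty(\omega)$, and differentiate \eqref{mfg} at $\varepsilon=0$. The source in the equation for the $i$th derivative of $m$ involves only derivatives of $(u,m)$ of order less than $i$. Hence the derivatives of $u_1,u_2$ agree up to order $k-1$, and those of $m_1,m_2$ agree up to order $k$. The function $v=\p_\varepsilon^k(u_1-u_2)|_{\varepsilon=0}$ therefore satisfies
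\begin{equation}\label{kth}
-\p_tv-\Delta v=a\,(e^{t\Delta}f)^k,\qquad v(T)=a_T\,(e^{T\Delta}f)^k,\qquad v(0)|_{\omega'}=0 .
\end{equation}

\smallskip\noindent
\emph{Step 1: removing the restriction to $\omega$ and $\omega'$.}
Let $p_t$ be the heat kernel of $\T^n$, extended by zero for $t\le0$. Let $\nu$ be the finite signed measure $a\,dx\,dt+a_T\,dx\,\delta_T(dt)$ on $Q$. For $Y=(y_0,\dots,y_k)\in(\T^n)^{k+1}$ and $\tau\in\R$ put
\[
W(Y,\tau)=\int_Q\prod_{i=0}^kp_{t-\tau}(y_i-x)\,d\nu(x,t).
\]
By Fubini's theorem, $W(\cdot,0)$ is integrable. By \eqref{kth} and Duhamel's formula, it annihilates $f_0\otimes f\otimes\dots\otimes f$ for all $f_0\in C_c^\infty(\omega')$. It is symmetric in $y_1,\dots,y_k$, and the nonnegative functions span $C_c^\infty(\omega)$. Polarization thus gives $W(\cdot,0)=0$ almost everywhere on $\omega'\times\omega^k$.

The integrand is the heat kernel of $(\T^n)^{k+1}$, with its pole on the diagonal $\{y_0=\dots=y_k\}$. So, for $Y$ off the diagonal and all $\tau\in\R$, the function $W$ is smooth and solves $\p_\tau W+\Delta_YW=0$. Solutions of the heat equation are real analytic in the space variables. The complement of the diagonal has full measure, and it is connected because it is homeomorphic to $\T^n\times(\T^{nk}\setminus\{0\})$. Hence $W(\cdot,0)=0$ almost everywhere.

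\smallskip\noindent
\emph{Step 2: separating the times.}
Fix $\zeta\in\Z^n$, denote spatial Fourier coefficients by a hat, and put
\[
h(\lambda)=\int_0^T\hat a(\zeta,t)e^{-\lambda t}dt+\hat a_T(\zeta)e^{-\lambda T}.
\]
The Fourier coefficient of $W(\cdot,0)$ at $(\xi,\zeta-\xi,0,\dots,0)$ is the value of $h$ at $4\pi^2(|\xi|^2+|\zeta-\xi|^2)$. With $\eta=2\xi-\zeta$ we obtain
\begin{equation}\label{zeros}
h\big(2\pi^2(|\zeta|^2+|\eta|^2)\big)=0\qquad\text{for all }\eta\in\zeta+2\Z^n .
\end{equation}
If $a$ is independent of $t$, then $\lambda h(\lambda)\to\hat a(\zeta)$ as $\lambda\to+\infty$. So $\hat a(\zeta)=0$, and then $\hat a_T(\zeta)=0$. This settles the case $n=1$.

Let $n\ge2$ and fix $\eta_3,\dots,\eta_n$. By Fermat's theorem, each prime $q\equiv1\pmod4$ can be written as $i^2+j^2$, with integers $i,j$ of opposite parity. The pairs
\[
(i,j),\qquad(j,i),\qquad(i+j,i-j),\qquad(2i,2j)
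\]
represent the four classes of $\Z^2$ modulo $2$, and have squared lengths $q,q,2q,4q$. Choosing $(\eta_1,\eta_2)$ among them in \eqref{zeros}, we see that $h$ vanishes at $\lambda_q=C+C'q$, where $C\ge0$ and $C'>0$ do not depend on $q$. By Dirichlet's theorem, $\sum_q1/\lambda_q=\infty$. The function $h$ is bounded and holomorphic in the right half-plane, and its zeros violate the Blaschke condition. Hence $h=0$. Uniqueness for the Laplace transform of a measure gives $\hat a(\zeta,\cdot)=0$ and $\hat a_T(\zeta)=0$.

Since $\zeta$ was arbitrary, $a=0$ and $a_T=0$. By induction on $k$, the two pairs have the same Taylor series at $z=0$, and so they coincide.
\end{proof}

\end{document}
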